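# Sharp Loss Barriers for Amplitude Encoding with Trainable Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Amplitude encoding can send distinct classes to nearly equal mean states, which keeps the loss of a quantum classifier near its chance value. A natural remedy is to train a map that acts on the data before they are normalized. We determine how much this achieves in the worst case for binary classification with bounded observables. The map may be any polynomial of degree $t$, which covers affine layers and postselected operations on $t$ encoded copies. Suppose that two classes in the unit ball are separated with margin $\gamma$ by a fixed irreducible polynomial of degree $r$ with a regular zero inside the ball. For fixed $t$ and $\gamma\to0$, we prove that the best attainable trace distance between the mean states has worst-case value $(\pi\lfloor t/r\rfloor+o(1))/\ln(1/\gamma)$. The gap between the cross-entropy and $\ln2$ obeys the same law with an explicit constant, about $2.23$ for observables of norm one. For $t<r$ both quantities are polynomially small in $\gamma$. We also construct high-dimensional classes that one Pauli observable separates with margin $\gamma$, and for which no affine layer gives a trace distance above $\gamma+o(1)$ as the dimension grows.

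## I. Introduction

A quantum classifier sees classical data only through their encoded states. When the mean states of the classes are close, no later circuit can move them apart. Li, Ye, Zhao and Wang [1] established such concentration for deep angle encodings. Wang, Wang, Qi and Wu [2] proved that close mean states force the cross-entropy to stay near its chance value, and called this the *loss barrier*. They found three situations in which amplitude encoding produces it: nearly constant features, i.i.d. symmetric features, and classes that are reflections of each other.

The results of Ref. [2] concern the direct encoding of the feature vector. As we check in Sec. II, an affine map into one qubit removes the barrier from all three toy datasets of that paper. Training the embedding to separate the mean states is an active approach [3–6], and repeated uploads of amplitude-encoded data have also been studied [7]. It is therefore natural to ask how far the loss barrier extends when the encoding is fitted to the data.

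The closest mathematical results come from rational approximation. Newman [8] showed that a rational function needs degree of order $\ln(1/\gamma)$ to approximate the sign function uniformly on $\gamma\le|s|\le1$. Aaronson [9] and Mahadev and de Wolf [10] connected such approximations to postselection. The loss barrier concerns the average advantage available far below that degree. Newman's argument gives its order for a hyperplane, though not its value. We know of no earlier determination of this value, or of its dependence on the shape of the class boundary.

In this work we first construct linearly separable classes whose loss barrier holds for all polynomial layers of a given degree at once. We then find the exact small-margin height of the barrier for irreducible algebraic boundaries. It depends on the layer degree $t$ and the boundary degree $r$ only through $\lfloor t/r\rfloor$. Finally, we show that affine layers can give asymptotically no improvement on data that a quantum observable already separates.

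Sec. II describes the model, Sec. III states the results, and Sec. IV concludes. All proofs are in the appendices.

## II. Preliminary and Framework

### A. Amplitude encoding with a trainable layer

For a nonzero vector $v\in\mathbb C^N$, let $\rho(v)=vv^\dagger/\|v\|^2$. The data $x\in\mathbb R^d$ come from two equally likely classes $\mathcal D_+,\mathcal D_-$, with labels $y=\pm1$.

A *layer of degree $t\ge1$* is a polynomial map $p:\mathbb R^d\to\mathbb C^N$ of total degree at most $t$ that is almost surely nonzero on both classes. The encoded state is $\rho(p(x))$. We place no limit on $N$ or on the coefficients, and the layer may depend on both distributions.

Degree one includes direct encoding, $z$-score normalization, whitening, principal component projection, and appending a constant feature. Degree $t$ includes every postselected operation on $t$ copies of $\rho(\tilde x)$, where $\tilde x$ is an affine function of $x$. Indeed, if the accepted Kraus operators are $K_j$, the output is a partial trace of $\rho(p(x))$ for
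$$p(x)=\sum_j K_j\tilde x^{\otimes t}\otimes|j\rangle .$$

Write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The table gives affine layers for the datasets in Figs. 1–3 of Ref. [2]. Each bound follows by evaluating the observable at the endpoints of the ranges.

| Ranges of the first feature | Layer | Observable | Distance between mean states |
|---|---|---|---|
| $[4,5]$ and $[5.5,6.5]$ | $(\sqrt5/4,\ x_1-21/4)$ | $X$ | $\ge\sqrt5/3$ |
| $[-1,1]$ and $\pm[3,5]$ | $(\sqrt3,\ x_1)$ | $Z$ | $\ge1/2$ |
| $[-3,-1]$ and $[1,3]$ | $(\sqrt3,\ x_1)$ | $X$ | $\ge\sqrt3/2$ |

### B. Quantum classifier

As in Ref. [2], a circuit $U$ and two observables produce the scores
$$h_\pm(x)=\operatorname{Tr}[H_\pm U\rho(p(x))U^\dagger].$$
We allow $\|H_\pm\|\le\beta$, where $\beta=1$ in Ref. [2]. Only the difference of the scores matters. It equals $2\beta f(x)$, where
$$f(x)=\operatorname{Tr}[H\rho(p(x))],\qquad H=H^\dagger,\quad\|H\|\le1 .$$
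Every such $H$ is allowed.

### C. Learning framework

The expected softmax cross-entropy is
$$\mathcal L=\mathbb E\ln\big(1+e^{-2\beta yf(x)}\big)=\ln2-\mathbb E\,\phi_\beta(yf(x)),$$
where $\phi_\beta(a)=\beta a-\ln\cosh(\beta a)$. We write $\mathcal L_S$ for the same average over a training set $S$.

Call $\phi:[-1,1]\to\mathbb R$ a *reward* if it is concave and nondecreasing and $\phi(0)=0$. Define
$$G_t^\phi(\mathcal D)=\sup_{p,H}\mathbb E\,\phi(yf(x)),\qquad
\kappa_\phi=\int_{-\infty}^\infty\phi(\operatorname{sech}u)\,du,$$
where $p$ ranges over layers of degree $t$. Two rewards matter most.

- For $\phi(a)=a$, $G_t^\phi$ is the best attainable trace distance between the mean states, and $\kappa_\phi=\pi$.
- For $\phi=\phi_\beta$, the best attainable loss is $\ln2-G_t^\phi$. When $\beta=1$, the constant is
$$\kappa=\pi-\int_{-\infty}^\infty\ln\cosh(\operatorname{sech}u)\,du\approx2.23 .$$

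Throughout, $0<\gamma<1$ and $L=\ln(1/\gamma)$.

## III. Main Results

Subsec. III A gives a barrier that holds for every layer. Subsec. III B determines its exact height, and Subsec. III C treats affine layers in high dimension.

### A. Loss barrier for every layer

A layer can magnify the data at a chosen distance from the class boundary. The next lemma shows that degree $t$ allows $t$ such choices and no more.

**Lemma 1.** *(a) Let $q:\mathbb R\to\mathbb C^N$ be a nonzero polynomial of degree at most $t$. There are at most $t$ numbers $c_j>0$ such that, for all $s>0$ with $q(\pm s)\ne0$,*
$$T\big(\rho(q(s)),\rho(q(-s))\big)\le\sum_j\operatorname{sech}\ln(s/c_j).$$

*(b) For any $c_1,\dots,c_t>0$ there is a polynomial $q:\mathbb R\to\mathbb R^2\setminus\{0\}$ of degree $t$ such that $\operatorname{Tr}[X\rho(q(s))]$ is odd in $s$ and is at least $\max_j\operatorname{sech}\ln(s/c_j)$ for $s>0$.*

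Data spread evenly over many distance scales are therefore hard for every layer.

**Theorem 1.** *Let $e$ be a unit vector and $z$ any random vector orthogonal to $e$. Let $\ln s$ be uniform on $[-L,0]$ and independent of $z$. Let $\mathcal D_\pm$ be the law of $z\pm se$, so that a hyperplane separates the classes with margin $\gamma$. Then, for every $t$ and every reward $\phi$,*
$$G_t^\phi(\mathcal D)\le\frac{\kappa_\phi\,t}{L}.$$
*Moreover, for every layer of degree $t$, any measurement on $k$ copies of $\rho(p(x))$, without further postselection, predicts the label with probability at most*
$$\frac12+\frac{t\,(2+\ln4k)}{2L}.$$

The proof is in Appendix A. It also shows that $\kappa_{\phi_\beta}\le2+2\ln2\beta$ for $\beta\ge1$. Rescaling the scores or taking more shots thus helps only logarithmically.

Theorem 1 differs from the barrier of Ref. [2] in that its hypothesis concerns the classical data, and the encoding is chosen afterwards. It also sharpens what Newman's method gives. His estimate
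$$\int_0^\infty\Big|\ln\Big|\frac{s+w}{s-w}\Big|\Big|\,\frac{ds}s\le\frac{\pi^2}2,$$
applied to the at most $4t$ zeros of $1\pm f$, bounds the trace distance by $\pi^2t/(2L)$. Theorem 1 gives $\pi t/L$, and Theorem 2 shows that this constant is optimal.

Each of the three situations of Ref. [2] contains examples of this kind.

**Corollary 1.** *The bound $G_t^\phi\le\kappa_\phi t/L$ holds for some linearly separable classes with positive, nearly constant features. It also holds for some linearly separable classes that have independent features and are reflections of each other. The bound $G_t^\phi\le d\kappa_\phi t/L$ holds for some classes with i.i.d. symmetric features that are separated by a sphere. In each case the data lie at distance at least $\gamma$ from the boundary.*

The barrier passes to the training loss, even when the layer is fitted to the sample.

**Proposition 1.** *Let $S$ contain $M/2$ independent samples from each of any two classes, and let $V=\binom{d+2t}{d}$. With probability at least $1-\delta$,*
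$$\mathcal L_S\ge\ln2-G_t^{\phi_\beta}(\mathcal D)-C\beta\sqrt{\frac{V+\ln(2/\delta)}M}$$
*simultaneously for all circuits, all observables of norm at most $\beta$, and all layers of degree $t$ that do not vanish on $S$. Here $C$ is an absolute constant.*

### B. Exact height of the barrier

Let $g$ be a real polynomial on $\mathbb R^d$. Define
$$\mathcal G_t^\phi(g,\gamma)=\inf_{\mathcal D}G_t^\phi(\mathcal D),$$
where the infimum is over pairs of classes in the unit ball with $y\,g(x)\ge\gamma$ almost surely.

**Theorem 2.** *Let $g$ be irreducible over $\mathbb R$ and of degree $r$. Assume that $g(z_0)=0$ and $\nabla g(z_0)\ne0$ at some point of the open unit ball. For every fixed $t\ge1$ and every reward $\phi$,*
$$\lim_{\gamma\to0}\ \ln(1/\gamma)\,\mathcal G_t^\phi(g,\gamma)=\kappa_\phi\Big\lfloor\frac tr\Big\rfloor .$$
*If $t<r$, then $\mathcal G_t^\phi(g,\gamma)=O(\gamma^{1/(rt)})$, with a constant depending on $g$, $t$ and $\phi$.*

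For the loss used in Ref. [2], this reads
$$\sup_{\mathcal D}\ \inf_{p,U,H_\pm}\mathcal L=\ln2-\frac{\kappa\lfloor t/r\rfloor+o(1)}{\ln(1/\gamma)}.$$

The theorem limits both the barrier and its remedy. For $t\ge r$, no admissible dataset has an asymptotically higher barrier, and one output qubit suffices to reach this value. On the hardest datasets, no number of output qubits does asymptotically better. For a spherical boundary, as in Fig. 2 of Ref. [2], affine layers gain only $O(\sqrt\gamma)$ in the worst case, and cubic layers have the same leading term as quadratic ones.

The proof is in Appendix B. The idea is that a layer can resolve $m$ small scales along a whole patch of the boundary only if it is close to a multiple of $g^m$. This requires $t\ge mr$.

### C. Affine layers in high dimension

The decision boundaries of directly encoded classifiers are quadrics. For these we can find the value of an affine layer without sending the margin to zero. The tool is a dimension-free inequality for Gaussian data.

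**Proposition 2.** *Let $\xi_1,\xi_2$ be centered real Gaussian vectors with nonzero covariances satisfying $a\Sigma_1\preceq\Sigma_2\preceq b\Sigma_1$, where $0<a\le b$. Then*
$$T\big(\mathbb E\rho(\xi_1),\mathbb E\rho(\xi_2)\big)\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

Linear maps preserve the order relation, so the bound also holds after any linear layer.

The same inequality for the states $\Sigma_i/\operatorname{Tr}\Sigma_i$ is due to Reeb, Kastoryano and Wolf [11], and the underlying projective metric governs postselected hypothesis testing [12]. In those works normalization follows averaging, whereas amplitude encoding normalizes each sample separately. In statistics, $\mathbb E\rho(\xi)$ is called the spatial sign covariance matrix. Dürre, Tyler and Vogel [13] gave an integral formula for its eigenvalues and showed that their ratios are less extreme than those of $\Sigma$. Our proof starts from the matrix form of that formula.

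**Theorem 3.** *Let $d=2^n\ge2$, let $Z$ act on the first qubit, and assume $\gamma_d:=\gamma+4\sqrt{(\ln d)/d}\le1$. There are two classes with $y\operatorname{Tr}[Z\rho(x)]\ge\gamma$ almost surely such that, for every reward $\phi$,*
$$\phi(\gamma)\le G_1^\phi(\mathcal D)\le\phi(\gamma_d).$$
*Direct encoding with $H=Z$ already achieves the lower bound.*

On these data the best affine layer asymptotically does no better than direct encoding. In contrast, quadratic layers of the form $(c\|x\|^2,\ x^\top Zx)$ achieve at least $(\kappa_\phi-o(1))/L$ as $\gamma\to0$, in every dimension, by Appendix B.1. Proposition 2 and Theorem 3 are proved in Appendix C.

## IV. Conclusion

The loss barrier of amplitude encoding extends to trainable polynomial layers, and hence to postselected operations on several copies. For fixed degrees and a boundary as in Theorem 2, the worst-case gap below $\ln2$ is $(\kappa\lfloor t/r\rfloor+o(1))/\ln(1/\gamma)$.

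These are worst-case results, and they make no claim about particular image datasets. They do not cover saturating classical nonlinearities, which can compute the label before encoding. The exact height when $t$ grows in proportion to $\ln(1/\gamma)$ remains undetermined here.

## Appendix A: Proof of Theorem 1 and its consequences

For nonzero vectors, abbreviate $T(v,w)=T(\rho(v),\rho(w))$. This is the distance from $w/\|w\|$ to the line $\mathbb Cv$, so
$$T(v,w)=\sqrt{1-\frac{|v^\dagger w|^2}{\|v\|^2\|w\|^2}}\le\frac{\|v-w\|}{\|w\|}.\tag{A1}$$

By concavity, a reward satisfies $0\le\phi(a)\le|\phi(-1)|\,a$ on $[0,1]$. Its extension by a constant beyond $1$ is concave and vanishes at $0$, hence is subadditive on $[0,\infty)$. Thus, for $a,a_j\in[0,1]$,
$$a\le\sum_ja_j\quad\Longrightarrow\quad\phi(a)\le\sum_j\phi(a_j).\tag{A2}$$

For any coupling $(x_+,x_-)$ of the classes, concavity and monotonicity give
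$$\mathbb E\,\phi(yf(x))\le\mathbb E\,\phi\Big(\frac{f(x_+)-f(x_-)}2\Big)\le\mathbb E\,\phi\big(T(p(x_+),p(x_-))\big).\tag{A3}$$

**Proof of Lemma 1.** (a) We remove one Blaschke–Potapov factor [14] at a time. The resulting estimate is a two-point relative of the rational Bernstein inequalities of Ref. [15].

Use induction on $\deg q$. A constant $q$ gives distance zero. If $q$ has a real zero, divide by the corresponding scalar linear factor, which does not change the states.

Otherwise the scalar polynomial $q(\bar s)^\dagger q(s)$ has positive degree and no real root. Choose a root $w$, so that $q(w)\perp q(\bar w)$. Let $\Pi$ be the orthogonal projector onto the span of $q(\bar w)$. Then $\Pi q(w)=0$ and $(I-\Pi)q(\bar w)=0$, so
$$\tilde q(s)=\frac{\Pi q(s)}{s-w}+\frac{(I-\Pi)q(s)}{s-\bar w}$$
is a polynomial of lower degree. For real $s$,
$$q(s)=(s-\bar w)B(s)\tilde q(s),\qquad B(s)=I-\Pi+b(s)\Pi,\qquad b(s)=\frac{s-w}{s-\bar w}.$$
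Since $|b(s)|=1$, the matrix $B(s)$ is unitary. The triangle inequality gives
$$T(q(s),q(-s))\le T(\tilde q(s),\tilde q(-s))+\max_{\|v\|=1}T(B(s)v,B(-s)v).$$

Put $a=\|\Pi v\|^2$ and $c=|w|$. By the formula in (A1),
$$
\begin{aligned}
T(B(s)v,B(-s)v)&=\sqrt{a(1-a)}\,|b(s)-b(-s)|\\
&\le\frac{2s|\operatorname{Im}w|}{|s^2-w^2|}
=\frac{2s|\operatorname{Im}w|}{\sqrt{(s^2-c^2)^2+4s^2(\operatorname{Im}w)^2}} .
\end{aligned}
$$
The last expression is nondecreasing in $|\operatorname{Im}w|\le c$. It is therefore at most $2sc/(s^2+c^2)=\operatorname{sech}\ln(s/c)$, which completes the induction.

(b) We use a product of the type introduced by Newman [8]. Let $E$ and $O$ be the even and odd parts of $\prod_j(1+s/c_j)$, and put $q=(E,O)$. Then $E\ge1$ on $\mathbb R$, and $\operatorname{Tr}[X\rho(q)]=2EO/(E^2+O^2)$ is odd. For $s>0$ it equals
$$\frac{1-R^2}{1+R^2},\qquad R=\prod_jR_j,\qquad R_j=\frac{c_j-s}{c_j+s}.$$
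Every factor has modulus below one, so $R^2\le R_j^2$ for each $j$. Finally, $(1-R_j^2)/(1+R_j^2)=\operatorname{sech}\ln(s/c_j)$. ∎

Suppose that $\ln s$ is uniform on an interval of length $\Lambda$. By Lemma 1(a) and (A2), every nonzero polynomial $q$ satisfies
$$\mathbb E\,\phi\big(T(q(s),q(-s))\big)\le\frac{\kappa_\phi\deg q}{\Lambda}.\tag{A4}$$

**Proof of Theorem 1.** Couple the classes through the same $z$ and $s$. For almost every $z$, the polynomial $q(s)=p(z+se)$ is nonzero and has degree at most $t$. The first claim follows from (A3) and (A4).

If two pure states have trace distance $a$, their $k$-fold tensor powers have distance
$$\sqrt{1-(1-a^2)^k}\le\min(1,\sqrt k\,a).$$
The right side is a reward, and for $\lambda\ge1$,
$$\int_{\mathbb R}\min(1,\lambda\operatorname{sech}u)\,du\le\int_{\mathbb R}\min(1,2\lambda e^{-|u|})\,du=2+2\ln2\lambda .$$
By (A4) and convexity of the trace distance, the mean $k$-copy states are within $t(2+\ln4k)/L$. A measurement succeeds with probability at most one half plus half this distance.

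The bound on $\kappa_{\phi_\beta}$ follows from the same integral, since $\phi_\beta(a)\le\min(1,\beta a)$. ∎

**Proof of Corollary 1.** For nearly constant features, take $x=A\mathbf1\pm se_1$ with $A$ large. A common translation does not change $G_t^\phi$, so Theorem 1 applies.

For reflected classes, take $e=e_1$ and let the remaining coordinates of $z$ be independent and symmetric.

For i.i.d. symmetric features, take $x_j=\sigma_j(2+ys_j)$, with independent uniform signs $\sigma_j$ and independent copies $s_j$ of $s$. The sphere of radius $2\sqrt d$ separates the classes. Pass from one class to the other one coordinate at a time. The intermediate laws have densities, so $p$ is almost surely nonzero on them. Each step satisfies (A4) after conditioning on all variables except $s_j$. Add the $d$ steps using (A2), and apply (A3). ∎

**Proof of Proposition 1.** Away from the zeros of $p$,
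$$\{yf>\theta\}=\{p^\dagger(yH-\theta I)p>0\}.$$
This is the positivity set of a real polynomial of degree at most $2t$. Such polynomials form a space of dimension $V$, so these sets have VC dimension at most $V$.

The VC inequality [16] states that, with probability at least $1-\delta/2$, their empirical frequencies on $M/2$ independent samples are all within $C'\sqrt{(V+\ln(2/\delta))/M}$ of their probabilities. Apply it to both classes, and use
$$\phi_\beta(a)=\phi_\beta(-1)+\int_{-1}^1\mathbf 1_{a>\theta}\,\phi_\beta'(\theta)\,d\theta,\qquad\int_{-1}^1\phi_\beta'(\theta)\,d\theta=2\beta .\qquad∎$$

## Appendix B: Proof of Theorem 2

Put $m=\lfloor t/r\rfloor$. Multiplying $g$ by a positive constant shifts $L$ by a constant, so we assume $|g|\le1$ on the unit ball. Constants below may depend on $g,t,\phi$, but not on $\gamma$ or the layer.

### 1. A layer for every admissible dataset

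If $m=0$, the choice $H=0$ gives $G_t^\phi\ge0$. Let $m\ge1$, fix $a>0$, and take $L$ so large that $\ell=(L+2a)/m\ge2a$. For $\theta$ uniform on $[0,1]$, set
$$\ln c_j=-L-a+(j-1+\theta)\ell,\qquad j=1,\dots,m .$$
Take the degree-$m$ polynomial $q$ from Lemma 1(b), the layer $p(x)=q(g(x))$, and $H=X$. The layer has degree at most $mr\le t$.

For each admissible $x$, the number $u=\ln|g(x)|$ lies in $[-L,0]$, and
$$yf(x)\ge\max_j\operatorname{sech}(u-\ln c_j).$$
The window $(u-a,u+a)$ contains at most one of the points $\ln c_j$, and their total density on this window is $1/\ell$. Hence
$$\mathbb E_\theta\,\phi(yf(x))\ge\frac m{L+2a}\int_{-a}^a\phi(\operatorname{sech}v)\,dv .$$
Averaging over the data shows that some $\theta$ achieves this value. Letting $L\to\infty$ and then $a\to\infty$ gives $\liminf L\,\mathcal G_t^\phi\ge m\kappa_\phi$.

### 2. A patch of the boundary

Choose a unit vector $e$ such that $\partial_eg(z_0)>0$ and the top homogeneous part of $g$ does not vanish at $e$. By the implicit function theorem, the zero set near $z_0$ is a graph
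$$z(\zeta)=\zeta+\tau(\zeta)e$$
over a small ball $\Omega\subset e^\perp$. After shrinking $\Omega$, there are $c_0,s_0>0$ such that, for $\zeta\in\Omega$ and $|s|\le s_0$, the point $z(\zeta)+se$ lies in the unit ball and $\partial_eg\ge c_0$ there.

Let $\zeta$ be uniform on $\Omega$ and write $z=z(\zeta)$. For any independent $s\in[\gamma/c_0,s_0]$, the classes $z\pm se$ are admissible.

For a real polynomial $F$, consider its resultant with $g$,
$$R_F(\zeta)=\prod_{i=1}^rF(\zeta+\tau_ie),$$
where the $\tau_i$ are the complex roots of $\tau\mapsto g(\zeta+\tau e)$. The leading coefficient in $\tau$ is a nonzero constant. Therefore $R_F$ is polynomial in $\zeta$ and in the coefficients of $F$, and has degree at most $r\deg F$ in $\zeta$.

Since $g$ is irreducible, $R_F$ is nonzero unless $g$ divides $F$. One factor of $R_F(\zeta)$ is $F(z)$, so
$$g\nmid F\quad\Longrightarrow\quad F(z)\ne0\ \text{almost surely}.\tag{B1}$$

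We will bound the right side of (A3), which is unchanged by scaling $p$ or applying an isometry to its values. We may thus assume that $p$ takes values in $\mathbb C^{N_0}$, where $N_0=\binom{d+t}t$, and that its coefficient vector has norm one. The set $\mathcal P$ of all such polynomials is compact. Define
$$J_p(z)=\max_{0\le j\le m}\frac{\|\partial_e^jp(z)\|}{j!},\qquad
\omega(\eta)=\sup_{p\in\mathcal P}\Pr[J_p(z)\le\eta].$$

We claim that $\omega(\eta)\to0$ as $\eta\to0$. For a fixed $p\in\mathcal P$, choose a nonzero real or imaginary part $F$ of one component. Write $F=g^jF_0$ with $g\nmid F_0$. Then $j\le m$, and by (B1),
$$\partial_e^jF(z)=j!\,(\partial_eg(z))^jF_0(z)\ne0\quad\text{almost surely}.$$
So $J_p>0$ almost surely.

If the claim failed, compactness would give $p_i\to p$ and $\eta_i\to0$ with $\Pr[J_{p_i}\le\eta_i]$ bounded away from zero. But $J_{p_i}\to J_p>0$ almost surely, which contradicts dominated convergence.

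### 3. The hard dataset

For large $L$, let $\ln s$ be uniform between $\ln(\gamma/c_0)$ and $-(m+3)\ln L$. This interval has length $\Lambda=L-O(\ln L)$. Fix a layer $p\in\mathcal P$ and condition on $z$.

If $J_p(z)\le1/L$, then (A4) bounds the conditional expectation on the right of (A3) by $t\kappa_\phi/\Lambda$.

Suppose instead that $J_p(z)>1/L$. Let $q$ be the Taylor polynomial of order $m$ of $s\mapsto p(z+se)$, so that
$$\|p(z\pm se)-q(\pm s)\|\le Cs^{m+1}.\tag{B2}$$
Project $q$ onto the direction of its largest coefficient. This gives a scalar polynomial $\alpha\prod_i(s-w_i)$ with at most $m$ roots and a coefficient larger than $1/L$. Expanding the product shows that
$$|\alpha|\prod_i\max(1,|w_i|)\ge2^{-m}/L .$$

Call $s$ exceptional if $\big|s-|w_i|\big|<s/L$ for some $i$. Each root excludes an interval of $\ln s$ of length at most $3/L$. The exceptional probability is therefore at most $3m/(L\Lambda)=O(L^{-2})$.

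For every other $s$ in the support, using $s\le1/2$ when $|w_i|\ge1$,
$$|\pm s-w_i|\ge(s/L)\max(1,|w_i|).$$
It follows that $\|q(\pm s)\|\ge2^{-m}L^{-m-1}s^m$. By (A1), (B2) and $s\le L^{-m-3}$,
$$T\big(p(z\pm se),q(\pm s)\big)\le C2^mL^{m+1}s=O(L^{-2}).$$
Now use the triangle inequality and (A2), and apply (A4) to $q$. The conditional expectation is at most $m\kappa_\phi/\Lambda+O(L^{-2})$.

Averaging over $z$ gives, uniformly in the layer,
$$\mathbb E\,\phi(yf(x))\le\frac{\big(m+t\,\omega(1/L)\big)\kappa_\phi}{\Lambda}+O(L^{-2}).$$
Thus $\limsup L\,\mathcal G_t^\phi\le m\kappa_\phi$, which proves the limit.

### 4. The case $t<r$

Take the fixed distance $s=\gamma/c_0$. No nonzero real polynomial $F$ of degree at most $t$ is divisible by $g$. By compactness, $\sup_\Omega|R_F|\ge c>0$ for all such $F$ with coefficient norm one. The roots $\tau_i$ are bounded on $\Omega$, so also $|R_F(\zeta)|\le C|F(z)|$.

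The Remez inequality of Ref. [17] states that a nonzero real polynomial $R$ of degree at most $D$ satisfies
$$\Pr\Big[|R(\zeta)|\le\eta\sup_\Omega|R|\Big]\le C_d\,\eta^{1/D}$$
for $\zeta$ uniform on a ball $\Omega$. Every $p\in\mathcal P$ has a component whose real or imaginary part has coefficient norm at least $(2N_0)^{-1/2}$. Applying the inequality to its resultant gives
$$\Pr[\|p(z)\|\le\eta]\le C\eta^{1/(rt)}.$$

By (A1), $T(p(z+se),p(z-se))\le\min(1,C\gamma/\|p(z)\|)$. The expectation of this bound is at most
$$\int_0^1\Pr\big[\|p(z)\|\le C\gamma/\theta\big]\,d\theta=O(\gamma^{1/(rt)}),$$
because $rt\ge2$. Inequality (A3) and the linear bound on $\phi$ finish the proof. ∎

## Appendix C: Proofs for affine layers

**Proof of Proposition 2.** For $\xi\sim\mathcal N(0,\Sigma)$, write $\|\xi\|^{-2}=\frac12\int_0^\infty e^{-s\|\xi\|^2/2}ds$. Gaussian integration gives
$$\mathbb E\rho(\xi)=\frac12\int_0^\infty\det(I+s\Sigma)^{-1/2}\,\Sigma(I+s\Sigma)^{-1}\,ds .$$
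Substitute $\mu=\frac12\ln\det(I+s\Sigma)$, which increases from $0$ to $\infty$. With $\Phi(A)=I-(I+A)^{-1}$,
$$\mathbb E\rho(\xi)=\int_0^\infty e^{-\mu}\,\frac{\Phi(s(\mu)\Sigma)}{\operatorname{Tr}\Phi(s(\mu)\Sigma)}\,d\mu .$$
The weight $e^{-\mu}$ does not depend on $\Sigma$. It therefore suffices to compare the two normalized matrices at the same $\mu$.

Put $A_i=s_i(\mu)\Sigma_i$. Then $a'A_1\preceq A_2\preceq b'A_1$ for some $a',b'$ with $b'/a'=b/a$. The equality $\det(I+A_1)=\det(I+A_2)$ forces $a'\le1\le b'$. Since $\Phi$ is operator monotone,
$$a'\Phi(A_1)\preceq\Phi(a'A_1)\preceq\Phi(A_2)\preceq\Phi(b'A_1)\preceq b'\Phi(A_1).$$
The outer inequalities hold eigenvalue by eigenvalue. After normalization, the two states satisfy $a''\sigma_1\preceq\sigma_2\preceq b''\sigma_1$, with $b''/a''=b/a$ and $a''\le1\le b''$.

The remaining step is the inequality of Ref. [11], whose short proof we include. If $a''=b''$, the states coincide. Otherwise, for a projector $E$ and $u=\operatorname{Tr}E\sigma_1$,
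$$
\begin{aligned}
\operatorname{Tr}E(\sigma_2-\sigma_1)&\le\min\{(b''-1)u,\ (1-a'')(1-u)\}\\
&\le\frac{(b''-1)(1-a'')}{b''-a''}\le\frac{(\sqrt{b''}-\sqrt{a''})^2}{b''-a''}.
\end{aligned}
$$
The last step uses $1+a''b''\ge2\sqrt{a''b''}$, and the final expression equals the claimed bound. Maximize over $E$ and integrate over $\mu$. ∎

**Proof of Theorem 3.** Put $\gamma'=\gamma+\sqrt{2(\ln d)/d}<1$. Take $\xi_\pm\sim\mathcal N(0,I\pm\gamma'Z)$ and an independent $\xi_0\sim\mathcal N(0,1)$. First consider the classes $x_\pm=\xi_\pm/\xi_0$.

It suffices to treat real layers. Replacing $p$ by $(\operatorname{Re}p,\operatorname{Im}p)$ realizes the same function $f$ with a real symmetric observable of the same norm.

For an affine layer,
$$\rho(Wx_\pm+w)=\rho(W\xi_\pm+w\xi_0).$$
The covariances of $(\xi_\pm,\xi_0)$ satisfy the hypothesis of Proposition 2 with $a=1/b=(1-\gamma')/(1+\gamma')$. So do their images under any nonzero linear map. The mean states are therefore within trace distance $\gamma'$ for every affine layer.

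Now define $\mathcal D_\pm$ by conditioning $x_\pm$ on $\pm\operatorname{Tr}[Z\rho(x_\pm)]\ge\gamma$. For either class, the excluded event is $A\chi_1<B\chi_2$. Here $\chi_1,\chi_2$ are independent chi-squared variables with $d/2$ degrees of freedom, and
$$A=(1-\gamma)(1+\gamma'),\qquad B=(1+\gamma)(1-\gamma').$$
Markov's inequality for $e^{\lambda(B\chi_2-A\chi_1)}$, with $\lambda=(A-B)/(4AB)$, bounds its probability by
$$\Big(\frac{4AB}{(A+B)^2}\Big)^{d/4}=\Big(1-\frac{(\gamma'-\gamma)^2}{(1-\gamma\gamma')^2}\Big)^{d/4}\le e^{-d(\gamma'-\gamma)^2/4}=d^{-1/2}.$$

Conditioning thus moves each mean state by at most $d^{-1/2}$ in trace distance. For every affine layer and every $H$,
$$\mathbb E[yf(x)]\le\gamma'+2d^{-1/2}\le\gamma_d .$$
Jensen's inequality and monotonicity give $G_1^\phi\le\phi(\gamma_d)$. Finally, $p(x)=x$ and $H=Z$ give $yf(x)\ge\gamma$ almost surely, so $G_1^\phi\ge\phi(\gamma)$. ∎
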